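# Undirected Diffusive Networks with Vector-Weighted Edges: The Least Mean Instability Is Computable for Two Channels but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undirected diffusive network of identical linear subsystems with one input and $r$ outputs carries a vector of $r$ weights on each edge. Its structural controllability can be read off from one subsystem and the graph. This paper asks whether one can also compute, from one subsystem, how close to synchronization such networks can be brought. The number of subsystems, the graph and the weights, which may have either sign, are all free. The cost is the total growth rate of the unstable disagreement modes per subsystem, averaged over a cube of subsystem coefficients, and the coupling gain is bounded. We prove that the optimal cost can be computed to any accuracy if and only if $r\le 2$. For $r=2$, networks of at most $N$ subsystems come within $O(N^{-1/70})$ of the optimum, although no single size is optimal for all subsystems. For every fixed $r\ge 3$, it is also undecidable whether some undirected network of copies of a given controllable and observable subsystem synchronizes. The decidability of this exact question for $r=2$ is left open.

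## I. INTRODUCTION

A main goal in the study of diffusively coupled identical systems is to replace a question about a large network by a question about one subsystem. For synchronization with scalar edge weights, this is done by diagonalizing the Laplacian [2], [3]. When different interaction channels have different weights [4], there is one Laplacian per channel. These Laplacians need not commute, and the network then splits only as far as they can be block-diagonalized together [5].

Zhang, Xia, Gao and Zhang [1] showed that controllability nevertheless reduces to one subsystem. They considered undirected networks of single-input-multi-output (SIMO) subsystems with vector-weighted edges, in which not every subsystem is driven. Such a network is structurally controllable exactly when the subsystem is controllable and observable and every vertex is reachable from an input. They also observed that vector weights demand less of the subsystem than scalar weights do. Their criterion has the same form for every number of channels.

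That criterion says that an external input can move every mode. It does not say how much the weights can achieve by themselves, or how much instability they must leave for the input to remove. With scalar weights, a network of any size does no better in this respect than a network of two subsystems. With vector weights, larger networks can do strictly better. It is then unclear whether any finite computation on the subsystem finds the best that can be done.

In this paper we show that the answer depends on the number $r$ of channels, and we locate the threshold. We allow every size, every undirected graph and real weights of either sign. We minimize the mean instability of Definition 2, which assumes bounded coupling gain and averages over a cube of subsystem coefficients. There are two contributions.

1. For $r\le2$, every network can be replaced, at a loss of at most $\varepsilon$, by one whose size is polynomial in $1/\varepsilon$. The optimum is therefore computable.
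2. For each $r\ge3$, the optimum is not computable. Moreover, no algorithm decides whether a controllable and observable subsystem admits a synchronizing undirected network.

For two subsystems, choosing a synchronizing weight is the static output feedback problem. Its NP-hardness was proved in [6] for bounded gains and recently in [7]–[9] without bounds. That problem is decidable, as is its analogue for each fixed network size. Our construction of subsystems shares ideas with [7], where stability conditions for cubics are combined in one plant, and with [9], which uses band-pass copies of a loop whose stabilizing gains form a disconnected set. Here the gains are noncommuting matrices, and every estimate must be independent of their size.

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [10]. The conflict graph of a game, which we use, also underlies the reductions in [11], and games are applied to the capacity of communication networks in [12]. Our additional step is to encode an arbitrary game in the spectra of linear combinations of just three matrices. For two channels, we combine a $\bar\partial$ approximation in the manner of Duval and Sibony [13] and Guedj [14] with the classical reflection of a stable polynomial and the theorem of Helton and Vinnikov [15].

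Section II states the problem, Section III the results and Section IV the proofs. Section V treats positive and matrix-valued weights, and Section VI concludes.

*Notations:* For a $d\times d$ matrix $M$, $\tau(M)=\operatorname{tr}M/d$, $\|M\|$ is the spectral norm, and $\|M\|_2=\tau(M^*M)^{1/2}$. Real functions are applied to symmetric matrices through their eigenvalues. We write $|\cdot|$ for the Euclidean norm, $y^+=\max\{y,0\}$, and $\mathrm i=\sqrt{-1}$. Roots are counted with multiplicity. A polynomial is Hurwitz if all its roots have negative real part.

## II. PROBLEM FORMULATION

We use the model of [1] with the external inputs set to zero. There are $N\ge2$ subsystems

$$\dot x_i=Ax_i+b\sum_{j\ne i}W_{ij}C(x_j-x_i),\qquad W_{ij}=W_{ji}\in\mathbb R^{1\times r},\tag{1}$$

where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $C$ has rows $c_1,\dots,c_r$. A missing edge has weight zero. Let $L_k$ be the Laplacian formed from the $k$th entries of the weights. The state matrix of (1) is $I_N\otimes A-\sum_kL_k\otimes bc_k$. The *gain* of the network, or of any tuple $(L_1,\dots,L_r)$ of symmetric matrices, is the maximum of $\|\sum_ka_kL_k\|$ over real unit vectors $a$.

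Describe the subsystem by $\vartheta=(p,q_1,\dots,q_r)$, where

$$p(s)=\det(sI-A),\qquad q_k(s)=p(s)\,c_k(sI-A)^{-1}b .$$

By the controller canonical form, every monic $p$ of degree $n$ and all $q_k$ of degree less than $n$ occur. We identify $\vartheta$ with the vector of its $(r+1)n$ free coefficients.

Put $d=N-1$, and let $\Theta\in\mathbb R^{N\times d}$ have orthonormal columns orthogonal to the all-ones vector. The formula $L_k=\Theta X_k\Theta^{\intercal}$ is a gain-preserving bijection between networks of size $N$ and tuples $X=(X_1,\dots,X_r)$ of real symmetric $d\times d$ matrices. Below, *tuple* and *pair* always refer to real symmetric matrices of a common size.

The disagreement $(\Theta^\intercal\otimes I)x$ has state matrix $I_d\otimes A-\sum_kX_k\otimes bc_k$. By the matrix determinant lemma, its characteristic polynomial is

$$\chi_{X,\vartheta}(s)=\det\Big(p(s)I_d+\sum_{k=1}^rq_k(s)X_k\Big).\tag{2}$$

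**Definition 1.** The network *synchronizes* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states, that is, if $\chi_{X,\vartheta}$ is Hurwitz. A subsystem is *synchronizable* if some network (1), of any size and gain, synchronizes.

**Definition 2.** The *instability* of the network is

$$h(X,\vartheta)=\frac1d\sum_{\chi_{X,\vartheta}(\lambda)=0}(\operatorname{Re}\lambda)^+ .$$

A *cube* $\mathcal B\subset\mathbb R^{(r+1)n}$ is closed and axis-parallel, with rational center and positive rational side. The *mean instability* is the average of $h(X,\vartheta)$ over $\vartheta\in\mathcal B$. Let $h_N(\mathcal B)$ be its minimum over networks with at most $N$ subsystems and gain at most one. Put $h_\infty(\mathcal B)=\inf_Nh_N(\mathcal B)$.

The cube represents uncertainty in the model that all subsystems share. It may be arbitrarily small.

**Remark 1.** The instability measures the effort left for a leader. Suppose the subsystem is controllable and observable and the graph is connected. By [1], almost all weights make the network controllable from one vertex. By [17], state feedback through a white noise channel can then stabilize the disagreement, and the infimal signal-to-noise ratio needed is $2(N-1)h(X,\vartheta)$.

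**Problem 1.** For which $r$ is there an algorithm that, given $n$, a cube $\mathcal B$ and a rational $\varepsilon>0$, computes $h_\infty(\mathcal B)$ to within $\varepsilon$?

## III. MAIN RESULTS

The results below are proved in Section IV.

**Theorem 1.** Let $r\le2$. From any cube $\mathcal B$ one can compute a constant $c_{\mathcal B}$ such that

$$0\le h_N(\mathcal B)-h_\infty(\mathcal B)\le c_{\mathcal B}\,N^{-1/70}\qquad\text{for all }N\ge2 .$$

The exponent has not been optimized. For $r=2$ and $n\ge2$, the proof builds the small network from the large one without looking at the subsystem.

**Theorem 2.** Fix $r\ge3$. From any Turing machine one can compute an order $n$, a cube $\mathcal B$ and a rational $\eta>0$ with the following properties.

1) If the machine halts, then one network of gain at most one synchronizes for every $\vartheta\in\mathcal B$.

2) If the machine does not halt, then no $\vartheta\in\mathcal B$ is synchronizable. Moreover, $h(X,\vartheta)\ge\eta$ for every $\vartheta\in\mathcal B$ and every network of gain at most one.

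The two theorems have the following consequences.

**Corollary 1.** The algorithm asked for in Problem 1 exists if and only if $r\le2$.

**Corollary 2.** Fix $r\ge3$. It is undecidable whether a controllable and observable subsystem $(A,b,C)$ with rational entries is synchronizable. No computable function of $(A,b,C)$ bounds the size of the smallest synchronizing network of every such subsystem that has one.

**Remark 2.** Every subsystem in Corollary 2 gives a structurally controllable network on every connected graph, with any one vertex driven [1]. So the subsystem test for controllability has no effective counterpart for synchronizability when $r\ge3$. In particular, no finite system of matrix or polynomial inequalities computed from $(A,b,C)$ is both necessary and sufficient.

**Remark 3.** If $L_1,\dots,L_r$ commute, then (2) is a product of polynomials $p+\sum_k\ell_kq_k$ with real $\ell_k$, and nothing is gained over $N=2$. This covers $r=1$ and scalar-weighted edges.

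Two channels are already much richer than one.

**Example 1.** For every $N_0\ge3$ there is a two-channel cube $\mathcal B$ with $h_{N_0}(\mathcal B)=0<h_{N_0-1}(\mathcal B)$. Every subsystem in it is synchronized by a network of size $N_0$ and by no smaller network.

## IV. ANALYSIS

Symbols introduced within a proof are local to that proof.

### A. Two channels

We use two known results.

**Lemma 1** ([15], [16]). Let $F$ be a real form of degree $d$ in three variables with $F(1,0,0)=1$. Suppose that $F(\cdot,z_1,z_2)$ has only real roots for all real $z_1,z_2$. Then $F(z)=\det(z_0I+z_1Y_1+z_2Y_2)$ for some real symmetric $d\times d$ matrices $Y_1,Y_2$.

**Lemma 2** ([18, Theorem 4.4.2]). Let $\psi$ be plurisubharmonic on $\mathbb C^2$. Let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\psi}<\infty$. Then $\bar\partial f=\omega$ has a solution with

$$\int|f(\alpha,\beta)|^2e^{-\psi}(1+|\alpha|^2+|\beta|^2)^{-2}\le\int|\omega|^2e^{-\psi}.$$

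For a pair $X$ of size $d$, define the plurisubharmonic function

$$u_X(z)=\frac1d\log|\det(z_0I+z_1X_1+z_2X_2)|,\qquad z\in\mathbb C^3 .$$

The next proposition compresses any pair to a size that depends only on the accuracy.

**Proposition 1.** There are absolute constants $l_0$ and $c$ with the following property. For every integer $l\ge l_0$ and every pair $X$ of gain at most one, there is a pair $Y$ of size $l^3+l^2+4$ and gain at most one such that

$$|\tau(Y_k)-\tau(X_k)|\le\frac cl\quad(k=1,2),\qquad\int_{|z|\le1}(u_Y-u_X)^+\le\frac c{\sqrt l}.\tag{3}$$

*Proof:* Throughout, $c$ denotes absolute constants, $l$ is large and $\delta=1/l$. Let $\mathbb D_\rho=\{(\alpha,\beta)\in\mathbb C^2:|\alpha|,|\beta|<\rho\}$. Since $\|X_k\|\le1$, we have $u_X(z)\le\log|z|+1$.

*Step 1: a zero-free bidisk.* Define

$$\pi(\alpha,\beta)=\big(1+\alpha\beta,\ \alpha+\beta,\ \mathrm i(\beta-\alpha)\big).$$

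Then $|\pi|^2=|1+\alpha\beta|^2+2|\alpha|^2+2|\beta|^2$. Hence $|\pi|\ge1$, and $|\pi|$ is comparable to $(1+|\alpha|)(1+|\beta|)$. Also

$$\alpha\beta\,\pi(1/\beta,1/\alpha)=\pi(\alpha,\beta),\qquad\pi(\bar\beta,\bar\alpha)=\overline{\pi(\alpha,\beta)} .\tag{4}$$

The scalar multiples of the points $\pi(\alpha,\beta)$ with $\alpha\beta\ne0$ are dense in $\mathbb C^3$.

With $Z=X_1-\mathrm iX_2$, the matrix $z_0I+z_1X_1+z_2X_2$ at $z=\pi(\alpha,\beta)$ equals $(1+\alpha\beta)I+\alpha Z+\beta Z^*$. For a complex unit vector $v$, the gain bound shows that $\mu=v^*Zv$ satisfies $|\mu|\le1$. The quadratic form of the matrix at $v$ is

$$(1+\alpha\mu)+\beta(\alpha+\bar\mu).$$

This is nonzero on $\mathbb D_1$, because $|\alpha+\bar\mu|\le|1+\alpha\mu|$ and $1+\alpha\mu\neq0$ there. So the matrix is invertible on $\mathbb D_1$.

Let $\Phi$ be $1/d$ times the holomorphic logarithm of its determinant on $\mathbb D_1$, with $\Phi(0,0)=0$. Put $g=\exp(l^3\Phi)$, so that $\log|g|=l^3\,u_X\circ\pi$.

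*Step 2: a polynomial approximation of $g$.* Choose a smooth cutoff $0\le\varphi\le1$ that equals one on $\mathbb D_{1-2\delta}$, vanishes outside $\mathbb D_{1-\delta}$, and satisfies $|\bar\partial\varphi|\le cl$. Put

$$V=\log^+\frac{|\alpha|}{1-4\delta}+\log^+\frac{|\beta|}{1-4\delta},\qquad\psi=2l^3\,u_X\circ\pi+2l^2V .$$

On the support of $\bar\partial\varphi$ we have $V\ge2\delta$. Therefore

$$\int|g\,\bar\partial\varphi|^2e^{-\psi}\le cl^2e^{-4l}.$$

Apply Lemma 2 to $\omega=g\,\bar\partial\varphi$. The function $P=\varphi g-f$ is entire, and

$$\int|P|^2e^{-\psi}(1+|\alpha|^2+|\beta|^2)^{-2}\le c.\tag{5}$$

On $\mathbb D_{1-4\delta}$ we have $e^{\psi}=|g|^2$. So $P/g-1=-f/g$ is holomorphic there, with squared $L^2$ norm at most $cl^2e^{-4l}$. The mean value inequality on bidisks of radius $\delta$ gives

$$|P/g-1|\le cl^3e^{-2l}\le\delta\quad\text{on }\overline{\mathbb D}_{1-5\delta}.\tag{6}$$

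Write $P^\dagger(\alpha,\beta)=\overline{P(\bar\beta,\bar\alpha)}$. By (4), $g^\dagger=g$ and $\psi^\dagger=\psi$. Replacing $P$ by $(P+P^\dagger)/2$ preserves (5) and (6), so we may assume $P^\dagger=P$.

Let $Q(\alpha,\beta)=P\big((1-5\delta)\alpha,(1-5\delta)\beta\big)$. By (6), $Q$ has no zero on $\overline{\mathbb D}_1$. Next, apply the mean value inequality and (5) on the bidisk of radius $\delta$ about $(1-5\delta)(\alpha,\beta)$. Put $z=\pi(\alpha,\beta)$. On that bidisk, $\pi$ stays within $c_1\delta|z|$ of $z$ for an absolute constant $c_1$, and $V\le\log|z|+c$. We obtain

$$\log|Q(\alpha,\beta)|\le l^3\hat u(z)+(l^2+2)\log|z|+cl^2,\qquad\hat u(z):=\max_{|z'-z|\le c_1\delta|z|}u_X(z').\tag{7}$$

Since $\hat u(z)\le\log|z|+c$, Liouville's theorem shows that $Q$ is a polynomial of degree at most $l^3+l^2+2$ in each variable.

*Step 3: reflection.* Put $e=l^3+l^2+4$ and

$$S(\alpha,\beta)=Q(\alpha,\beta)+(\alpha\beta)^eQ(1/\beta,1/\alpha).$$

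The second term is a polynomial divisible by $\alpha\beta$. A monomial $\alpha^j\beta^k$ of $Q$ with $j\ge k$ contributes

$$\alpha^{j-k}\big[(\alpha\beta)^k+(\alpha\beta)^{e-j}\big].$$

The bracket is a symmetric form of degree $e-j+k$ in the two quantities $1$ and $\alpha\beta$. Their sum is $1+\alpha\beta$ and their product is $\alpha\cdot\beta$. So the bracket is a form of degree $e-j+k$ in $1+\alpha\beta$, $\alpha$ and $\beta$. The case $j<k$ is the same.

Hence $S=F\circ\pi$ for a form $F$ of degree $e$, which is unique by density. Since $S^\dagger=S$, (4) shows that $F$ is real. Also $F(1,0,0)=Q(0,0)\in[1-\delta,1+\delta]$.

Fix a real $\theta$, and substitute $\alpha=\xi\exp(\mathrm i\theta)$, $\beta=\xi\exp(-\mathrm i\theta)$. Then $Q$ becomes a real polynomial $Q_\theta(\xi)$ with no zero in the closed unit disk, and

$$(2\xi)^eF\Big(\frac{\xi+\xi^{-1}}2,\cos\theta,\sin\theta\Big)=Q_\theta(\xi)+\xi^{2e}Q_\theta(1/\xi).$$

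The ratio of the second term on the right to the first is holomorphic on the closed disk. It has modulus one on the circle and vanishes at zero. So the right side is nonzero for $|\xi|<1$. As $(\xi+\xi^{-1})/2$ then covers $\mathbb C\setminus[-1,1]$, all roots of $F(\cdot,\cos\theta,\sin\theta)$ lie in $[-1,1]$.

Lemma 1, applied to $F/Q(0,0)$, gives a pair $Y$ of size $e$. The location of the roots shows that its gain is at most one.

*Step 4: the estimates.* Setting $\beta=0$ gives

$$Q(\alpha,0)=Q(0,0)\det\big(I+\alpha(Y_1-\mathrm iY_2)\big).$$

Take logarithmic derivatives at $\alpha=0$, and use (6) with Cauchy's estimate. This yields

$$\big|e\,\tau(Y_1-\mathrm iY_2)-(1-5\delta)l^3\tau(Z)\big|\le c\delta,$$

which proves the first part of (3).

Since $|\pi|\ge1$, we may replace $l^2+2$ by $l^2+4$ in (7). The exponential of the resulting bound is homogeneous of degree $e$ in $z$. By (4), it therefore bounds both terms of $S$. By homogeneity, density and continuity, twice this exponential bounds $|F|$ on all of $\mathbb C^3$. In particular,

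$$u_Y(z)\le(l^3/e)\,\hat u(z)+c\delta\qquad(|z|\le1).\tag{8}$$

We have $u_X\le3$ on $|z|\le4$ and $u_X(1,0,0)=0$. The mean value inequality on the ball of radius $3$ about $(1,0,0)$ gives $\int_{|z|\le2}|u_X|\le c$.

Let $\bar u\ge u_X$ be the mean of $u_X$ over balls of radius $\sqrt\delta$. If $|z|\le1$ and $|z'-z|\le c_1\delta$, the ball of radius $\sqrt\delta+c_1\delta$ about $z'$ contains the ball of radius $\sqrt\delta$ about $z$. The mean value inequality for the nonpositive function $u_X-3$ thus gives

$$\hat u-3\le(1-c\sqrt\delta)(\bar u-3).$$

Together with (8), this shows that on the unit ball

$$(u_Y-u_X)^+\le(\bar u-u_X)+c\sqrt\delta\,(4-\bar u).$$

The last term has integral at most $c\sqrt\delta$. For the other term, fix a smooth $\phi\ge0$ that equals one on the unit ball and is supported in $|z|\le3/2$. Let $\bar\phi$ be its mean over balls of radius $\sqrt\delta$. Then

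$$\int_{|z|\le1}(\bar u-u_X)\le\int\phi\,(\bar u-u_X)=\int(\bar\phi-\phi)\,u_X\le c\sqrt\delta .$$

This proves the second part of (3). $\square$

***Proof of Theorem 1:*** If $r=1$, then $h_2=h_\infty$ by Remark 3. If $n=1$, then

$$h(X,\vartheta)=\tau\Big(\big(-p(0)I-\textstyle\sum_kq_kX_k\big)^+\Big).$$

By Jensen's inequality this does not increase when each $X_k$ is replaced by the scalar $\tau(X_k)$, and neither does the gain. So again $h_2=h_\infty$.

Now let $r=2$ and $n\ge2$. All constants in $O(\cdot)$ below are computable from $\mathcal B$. Let $X$ have gain at most one, and take $Y$ from Proposition 1.

A root of (2) is a root of $p+\sum_k(v^*X_kv)q_k$ for some unit vector $v$. So all roots, for both $X$ and $Y$, are $O(1)$. We use the identity

$$\mathrm{p.v.}\!\int_{\mathbb R}\log\frac{|\mathrm i\omega-\lambda|}{|\omega|}\,d\omega=\pi|\operatorname{Re}\lambda| .$$

Together with the formula for the sum of the roots, it gives

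$$2h(X,\vartheta)=\frac1\pi\int_{\mathbb R}\big[u_X(\vartheta(\mathrm i\omega))-n\log|\omega|\big]d\omega-p_{n-1}-\sum_kq_{k,n-1}\tau(X_k).\tag{9}$$

Here $\vartheta(s)=(p(s),q_1(s),q_2(s))$, and $p_{n-1},q_{k,n-1}$ are the coefficients of $s^{n-1}$. Subtract (9) for $X$ from (9) for $Y$. The trace terms contribute $O(1/l)$. For a large number $\Omega$, split the integral into three ranges.

For $|\omega|>\Omega$, each integrand is $O(\omega^{-2})$, because the sum of the roots is real. The contribution is $O(1/\Omega)$.

For $|\omega|<1/\Omega$, use $u_X(\vartheta(\mathrm i\omega))=d^{-1}\sum_\lambda\log|\mathrm i\omega-\lambda|$, and likewise for $Y$. The contribution is $O(\Omega^{-1}\log\Omega)$.

For the remaining $\omega$, let $\vartheta$ be uniformly distributed on $\mathcal B$. Put $z=\vartheta(\mathrm i\omega)$ if $|\omega|\le1$, and $z=\vartheta(\mathrm i\omega)/(\mathrm i\omega)^{n-1}$ otherwise. Then $|z|=O(\Omega)$. Condition on all free coefficients except the two lowest of each polynomial in the first case, and the two highest in the second. The three coordinates of $z$ are then independent, and each is uniform on a rectangle with density $O(\Omega)$. So $z$ has density $O(\Omega^3)$.

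The function $u_Y-u_X$ is invariant under scaling. By (3), the integral of its positive part over a ball of radius $O(\Omega)$ is $O(\Omega^6/\sqrt l)$. After integration over $\omega$, the mean contribution of this range is at most $O(\Omega^{10}/\sqrt l)$.

Take $\Omega=l^{1/22}$. The mean instability of $Y$ then exceeds that of $X$ by at most $O(l^{-1/22}\log l)$. Choose the largest $l$ with $l^3+l^2+5\le N$ and take the infimum over $X$. This gives the bound $O(N^{-1/66}\log N)=O(N^{-1/70})$ for large $N$. Since $h=O(1)$, enlarging $c_{\mathcal B}$ covers the remaining $N$. $\square$

### B. Encoding a machine in three matrices

A *game* consists of finite sets of questions $x$ and answers $a$, a rational probability distribution $\mu$ on pairs of questions, and a set of rejected quadruples $(x,a,x',a')$. A *strategy* is a family of positive semidefinite matrices $E_{x,a}$, of any common finite size, with $\sum_aE_{x,a}=I$ for every $x$. Its *loss* is

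$$\sum_{(x,a,x',a')\text{ rejected}}\mu(x,x')\,\tau(E_{x,a}E_{x',a'}).$$

**Lemma 3** ([10]). From any Turing machine one can compute a game with the following properties. If the machine halts, some strategy consisting of real orthogonal projections has loss zero. Otherwise, every strategy has loss at least $1/2$.

This is the trace form of the main theorem of [10]. In the halting case, [10] gives a perfect finite-dimensional synchronous strategy, which has the stated form over $\mathbb C$ by [19]. Regarding $\mathbb C^d$ as $\mathbb R^{2d}$ makes it real. In the other case, [10] bounds the winning probability of all finite-dimensional entangled strategies by $1/2$. These include measuring a maximally entangled state with $E_{x,a}$ and $E_{x',a'}^\intercal$, which gives the loss above.

**Definition 3.** A *test* $(H,S)$ consists of a form $H(X)=a_0I+\sum_ka_kX_k$ with rational coefficients and a nonempty finite union $S$ of compact intervals with rational endpoints. Single points count as intervals. A tuple $X$ *passes* the test if all eigenvalues of $H(X)$ lie in $S$. Its *defect* on a finite list of tests is the largest of the numbers $\tau(\operatorname{dist}(H(X),S))$.

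**Proposition 2.** From any Turing machine one can compute a finite list of tests in $X_1,X_2,X_3$ and a rational $\delta>0$ with the following properties. If the machine halts, some tuple with $\|X_k\|\le1/2$ passes all the tests. Otherwise, every tuple with $\|X_k\|\le5$ has defect greater than $\delta$.

*Proof:* Take the game of Lemma 3, and let $\nu$ be its number of questions. Say that $(x,a)$ and $(x',a')$ *conflict* if $x=x'$ and $a\ne a'$, or if in some order they form a rejected quadruple with $\mu>0$. Discard the question-answer pairs that conflict with themselves, and number the others $1,\dots,K$. We may assume $K\ge1$. Otherwise the machine does not halt, and the test $(0,\{1\})$ with $\delta=1/2$ will do.

Put

$$D=2KX_1,\qquad D'=2K^2X_2,\qquad G=2X_3,\qquad B=G-I/\nu .$$

Let $t\in(0,1/4]$ be a rational number to be chosen below, and put $\delta=t^4$. The tests are as follows.

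- **T1.** $\big(D+uD',\ \{i+ui^2:1\le i\le K\}\big)$ for $u=j/(300K^2)$, $j=0,1,2,3$.
- **T2.** $(G,\{0,1\})$.
- **T3.** $\big(D'-(i+j)D+ijI+tB,\ S_t\big)$ whenever $i=j$ or $i$ and $j$ conflict, where
$$S_t=[-2t^2,2t^2]\ \cup\bigcup_{k\in\mathbb Z,\ 0<|k|\le K^2}[k-t,k+t].$$

*The halting case.* Let $P_1,\dots,P_K$ be the projections of a strategy with loss zero. The discarded projections vanish, so $\sum_iP_i=\nu I$. Also $P_iP_j=0$ when $i$ and $j$ conflict.

Write $P_i=V_iV_i^\intercal$, where $V_i$ has orthonormal columns, possibly none. Put $V=\nu^{-1/2}[V_1,\dots,V_K]$. Then $VV^\intercal=I$, so $G=V^\intercal V$ is a projection. Let $D$ be $iI$ on the $i$th block, and let $D'=D^2$. Then $\|X_k\|\le1/2$, and T1 and T2 are passed.

The matrix in T3 is $J+tB$, where $J=(D-iI)(D-jI)$ and $\|B\|\le1$. The eigenvalues of $J$ are integers of modulus at most $K^2$. The $(i,j)$ block of $G$ is $V_i^\intercal V_j/\nu$, so the compression of $B$ to $\ker J$ is zero.

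Each eigenvalue $\lambda$ of $J+tB$ is within $t$ of an eigenvalue of $J$. Suppose $|\lambda|\le t$, and split an eigenvector as $v_0+v_1$ along $\ker J$ and its orthogonal complement. The second block equation gives $(1-2t)|v_1|\le t|v_0|$. The first gives $|\lambda||v_0|\le t|v_1|$. Hence $|\lambda|\le2t^2$, and T3 is passed.

*The other case.* Suppose that $\|X_k\|\le5$ and that the defect is at most $\delta$. We construct a strategy with loss $O(\sqrt t)$. All constants in $O(\cdot)$ are computable from the game, and are independent of $t$ and of the size of $X$.

*Step 1: $D'$ is close to $D^2$.* Round the ordered eigenvalues $\lambda_m$ of $D$ to the nearest elements $i_m$ of $\{1,\dots,K\}$. This gives a matrix $\hat D=\sum_ii\,\Pi_i$ with spectral projections $\Pi_i$. By T1 with $u=0$, we have $\tau(|D-\hat D|)\le\delta$.

Let $\lambda_m(u)$ be the ordered eigenvalues of $D+uD'$. For the values of $u$ in T1, Weyl's inequality gives $|\lambda_m(u)-\lambda_m|\le0.1$, and $ui^2\le0.01$. For all but a fraction $20\delta$ of the indices $m$, both $\lambda_m$ and $\lambda_m(u)$ are within $0.1$ of their test sets. For these indices, the test point nearest to $\lambda_m(u)$ must be $i_m+ui_m^2$. So the mean of $|\lambda_m(u)-i_m-ui_m^2|$ is $O(\delta)$, and

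$$\tau\big((D+uD')^k\big)=\tau\big((\hat D+u\hat D^2)^k\big)+O(\delta),\qquad k=2,3 .$$

Both traces are polynomials in $u$ of degree at most three, and the estimate holds at four values of $u$. Their coefficients therefore agree up to $O(\delta)$. Compare the coefficients of $u^2$ for $k=2$ and of $u$ for $k=3$. This gives

$$\tau(D'^2)=\tau(\hat D^4)+O(\delta),\qquad\tau(\hat D^2D')=\tau(\hat D^4)+O(\delta).$$

It follows that $\|D'-\hat D^2\|_2=O(t^2)$. Also $\|D-\hat D\|_2=O(t^2)$.

*Step 2: reading the blocks of $G$.* Let $H$ be the matrix in T3 for $i,j$. Put $J=(\hat D-iI)(\hat D-jI)$, and let $\Pi$ be the projection onto $\ker J$. Consider

$$g(y)=y\prod_{k=1}^{K^2}(1-y^2/k^2)^2 .$$

Since $|g|=O(t^2)$ on $S_t$, we have $\|g(H)\|_2=O(t^2+\sqrt\delta)=O(t^2)$. Polynomials are Lipschitz for $\|\cdot\|_2$ on sets of bounded spectral norm. So Step 1 gives $\|g(J+tB)\|_2=O(t^2)$.

Now $g(J)=0$. The derivative of $g$ at $J$ in the direction $B$ multiplies each block of $B$ by the divided difference of $g$ at the two corresponding eigenvalues of $J$. All these divided differences vanish except $g'(0)=1$. Thus $g(J+tB)=t\,\Pi B\Pi+O(t^2)$, and $\|\Pi B\Pi\|_2=O(t)$.

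By T2, we can round $G$ to a projection $\hat G$ with $\|G-\hat G\|_2=O(t^2)$. Then

$$\|\Pi_i\hat G\Pi_i-\Pi_i/\nu\|_2=O(t),\qquad\|\Pi_i\hat G\Pi_j\|_2=O(t)\ \text{ if } i,j\text{ conflict}.\tag{10}$$

In particular, $\nu\,\tau(\hat G)=1+O(t)$.

*Step 3: the strategy.* Put $F_i=\nu\hat G\Pi_i\hat G$. Let $\Pi^x$ and $F^x$ be the sums of the $\Pi_i$ and of the $F_i$ that belong to question $x$. By (10),

$$\tau\big((F^x)^2\big)=\nu^2\|\Pi^x\hat G\Pi^x\|_2^2=\tau(\Pi^x)+O(t).$$

Since $\sum_xF^x=\nu\hat G$, it follows that

$$\sum_x\|F^x-\hat G\|_2^2=1-2\nu\tau(\hat G)+\nu\tau(\hat G)+O(t)=O(t).$$

Restrict all these matrices to the range of $\hat G$. For small $t$, this multiplies normalized traces by at most $2\nu$.

Put $M_x=\max\{F^x,1\}^{-1/2}$. Assign $M_xF_iM_x$ to each pair $i$ with question $x$, and assign zero to the discarded pairs. For question $x$ these matrices sum to $\min\{F^x,1\}$. Add the remainder $I-\min\{F^x,1\}$ to any one answer. The result is a strategy.

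Each of its matrices is within $O(\sqrt t)$, in $\|\cdot\|_2$, of the corresponding $F_i$, or of zero for a discarded pair. For conflicting $i,j$, (10) gives $\tau(F_iF_j)=O(t^2)$. So the loss is $O(\sqrt t)$.

Choose $t$ so that this bound is less than $1/2$. By Lemma 3, a tuple with $\|X_k\|\le5$ and defect at most $\delta$ can then exist only if the machine halts. $\square$

### C. Realizing the tests by one subsystem

The basic element is a cubic that becomes unstable on one prescribed interval of gains. For an integer $R\ge1$, put $\sigma=10R$ and

$$T_0(W)=(W+\sigma^2)(W^2+\sigma^2),\qquad T_1(W)=W^2+W+2\sigma^2+1 .$$

Let $\Delta$ be the disk $|W-\mathrm i\sigma|\le1$.

**Lemma 4.** 1) If $y\in[-R,R]\setminus(0,1)$, all roots of $T_0+yT_1$ have nonpositive real part.

2) Let $\theta$ be a polynomial with rational coefficients that is nonpositive on $[-R,R]\setminus(0,1)$. From $R$ and $\theta$ one can compute a constant $c_0$ with the following property. Let $H$ be a real symmetric $d\times d$ matrix with $\|H\|\le R$. Let $E$ be a matrix function, holomorphic near $\Delta$, with $\|E\|\le\kappa\le1/2$ on $\Delta$. Then $\det(T_0I+T_1H+E)$ has $d$ zeros $W_1,\dots,W_d$ in $\Delta$ such that

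$$\tau(\theta(H))\le c_0\Big(\kappa+\frac1d\sum_{i=1}^d(\operatorname{Re}W_i)^+\Big).$$

The proof is in the appendix.

**Proposition 3.** Given a finite list of tests in $X_1,\dots,X_r$ and a rational $\delta>0$, one can compute an order $n$, a cube $\mathcal B$ and a rational $\eta>0$ such that the following hold for every $\vartheta\in\mathcal B$ and every tuple $X$.

1) If $\|X_k\|\le1$ for all $k$ and $X$ passes all the tests, then $\chi_{X,\vartheta}$ is Hurwitz.

2) If $\chi_{X,\vartheta}$ is Hurwitz, then $\|X_k\|\le5$ for all $k$.

3) If $\|X_k\|\le5$ for all $k$ and $h(X,\vartheta)\le\eta$, then the defect of $X$ is at most $\delta$.

*Proof: Reduction to one interval.* Let $\varrho(y)=\min\{y,1-y\}^+$. For a test $(H,S)$, let a positive integer $M$ bound both the moduli of the points of $S$ and $\|H(X)\|$ for $\|X_k\|\le5$. Let $(\alpha,\beta)$ range over the bounded components of the complement of $S\cup\{\pm3M\}$. Then

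$$\operatorname{dist}(y,S)=\sum_{(\alpha,\beta)}(\beta-\alpha)\,\varrho\Big(\frac{y-\alpha}{\beta-\alpha}\Big)\qquad(|y|\le M).$$

List the forms $(H-\alpha I)/(\beta-\alpha)$ from all the tests as $H_1,\dots,H_m$. If $X$ passes the tests, no $H_j(X)$ has an eigenvalue in $(0,1)$. For 3), it suffices to prove $\tau(\varrho(H_j))\le\delta'$ for all $j$, where $\delta'>0$ is computable.

Let an integer $R\ge1$ bound all $\|H_j(X)\|$ for $\|X_k\|\le5$. Choose a polynomial $\theta$ with rational coefficients such that $\varrho-\delta'/2\le\theta\le\varrho$ on $[-R,R]$. Take $c_0$ from Lemma 4, and choose rational $\varepsilon,\eta\in(0,1)$ with $c_0(\varepsilon+2\eta)\le\delta'/4$.

*The subsystem.* Define

$$\Psi_j(w)=\frac{T_0(w+\varepsilon)I+T_1(w+\varepsilon)H_j}{(w+1)^3},\qquad j=1,\dots,m .$$

Let $\Psi_{m+1},\dots,\Psi_{m+2r}$ be the functions

$$\frac{(w+2)I\pm X_k}{w+1},\qquad k=1,\dots,r .$$

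Each $\Psi_j$ is affine in $X$ and equals $I$ at $w=\infty$. For a large integer $\Lambda$, put

$$w_j(s)=\frac s{\Lambda^j}+\frac{\Lambda^j}s,\qquad\Xi(s)=\prod_j(s^2+\Lambda^js+\Lambda^{2j})^{e_j},$$

where $e_j=3$ for $j\le m$ and $e_j=1$ otherwise. The polynomial $\Xi$ is Hurwitz, of degree $n=6m+4r$. The identity

$$\Xi(s)\Big[I+\sum_j\big(\Psi_j(w_j(s))-I\big)\Big]=p^\circ(s)I+\sum_kq_k^\circ(s)X_k$$

defines a monic $p^\circ$ of degree $n$ and polynomials $q_k^\circ$ of smaller degree, all with rational coefficients. Let $\mathcal B$ be a small cube centered at this point. For $\vartheta\in\mathcal B$, put

$$\Gamma(s)=\Big(p(s)I+\sum_kq_k(s)X_k\Big)\Big/\Xi(s),$$

so that $\chi_{X,\vartheta}=\Xi^d\det\Gamma$.

*Separation of the bands.* Let the $j$th band be $\Lambda^{j-1/2}\le|s|\le\Lambda^{j+1/2}$, with the first band extended to $0$ and the last to $\infty$.

For $W\in\Delta$, let $z(W)$ be the solution of $z+1/z=W-\varepsilon$ with $|z|>1$. This function is holomorphic and injective near $\Delta$, and $|z|\le\sigma+3$. For large $\Lambda$, the set $\Delta_j=\Lambda^jz(\Delta)$ lies in the $j$th band. It contains no root of $\Xi$, since the moduli of those roots are powers of $\Lambda$.

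Put $\gamma=\max\{1,\|X_1\|,\dots,\|X_r\|\}$. On the $j$th band, $|w_i(s)|\ge\sqrt\Lambda-1$ for $i\ne j$. So the other summands in the definition of $p^\circ,q_k^\circ$ have total norm $O(\gamma/\sqrt\Lambda)$, with a computable constant. Also, the functions $s^i/\Xi(s)$ with $i<n$ are bounded on the closed right half-plane and on each $\Delta_j$.

Given $\kappa>0$, we can therefore choose first $\Lambda$ and then the side of $\mathcal B$ so that

$$\|\Gamma(s)-\Psi_j(w_j(s))\|\le\kappa\gamma\tag{11}$$

for all $s$ in the $j$th band with $\operatorname{Re}s\ge0$, and for all $s\in\Delta_j$. Each of the three claims will hold once $\kappa$ is below a computable bound that does not depend on $\Lambda$ or on the side.

*Claim 1).* Here $\gamma=1$, and $\operatorname{Re}s\ge0$ implies $\operatorname{Re}w_j(s)\ge0$. The matrices $\Psi_j(w)$ are normal. For $\operatorname{Re}w\ge0$ and $j>m$, their eigenvalues have modulus at least one.

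For $j\le m$, each eigenvalue is a product of three factors $(w+\varepsilon-W)/(w+1)$. Here $|W|$ is bounded in terms of $R$, and $\operatorname{Re}W\le0$ by Lemma 4. Each factor thus has modulus at least $\varepsilon/c$, for a constant $c\ge1$ computable from $R$. If $\kappa<(\varepsilon/c)^3$, then (11) shows that $\Gamma$ is invertible on the closed right half-plane.

*Claim 2).* For real $s\ge0$, the symmetric matrix $\Gamma(s)$ is invertible, and it tends to $I$ as $s\to\infty$. It is therefore positive definite. At $s=\Lambda^j$ with $j>m$, we have $\Psi_j(w_j(s))=(4I\pm X_k)/3$. So (11) gives $\gamma\le4+3\kappa\gamma$. If $\kappa\le1/15$, then $\gamma\le5$.

*Claim 3).* Let $j\le m$. By (11), for $W\in\Delta$,

$$(W-\varepsilon+1)^3\,\Gamma(\Lambda^jz(W))=T_0(W)I+T_1(W)H_j+E(W),$$

where $\|E\|\le\kappa':=5(\sigma+2)^3\kappa$. Require $\kappa'\le1/2$ and $c_0\kappa'\le\delta'/4$.

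The zeros $W_i$ of Lemma 4 correspond, with multiplicity, to roots $s_i=\Lambda^jz(W_i)$ of $\chi_{X,\vartheta}$. Since $\operatorname{Re}(z+1/z)=(1+|z|^{-2})\operatorname{Re}z$, we have $(\operatorname{Re}W_i)^+\le\varepsilon+2(\operatorname{Re}s_i)^+$. Hence

$$\tau(\varrho(H_j))\le\delta'/2+c_0\big(\kappa'+\varepsilon+2h(X,\vartheta)\big)\le\delta'.\qquad\square$$

***Proof of Theorem 2:*** Regard the tests of Proposition 2 as tests in $X_1,\dots,X_r$, and apply Proposition 3 to them.

If the machine halts, take the passing tuple and set $X_k=0$ for $k>3$. Its gain is at most $\sqrt3/2$. By 1) of Proposition 3, it synchronizes for every $\vartheta\in\mathcal B$.

If the machine does not halt, then 3) gives $h(X,\vartheta)>\eta$ whenever all $\|X_k\|\le5$. This includes every network of gain at most one. A synchronizing network would have $\|X_k\|\le5$ by 2), and also $h=0$. So none exists. $\square$

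***Proof of Corollaries 1 and 2:*** The roots of a monic polynomial depend on its coefficients with a computable modulus of continuity on bounded sets. So $h_N(\mathcal B)$ can be computed to any accuracy by a grid search. For $r\le2$, Theorem 1 tells us which $N$ to use. For $r\ge3$, computing $h_\infty(\mathcal B)$ to within $\eta/3$ for the cube of Theorem 2 would decide the halting problem. This proves Corollary 1.

For Corollary 2, choose a rational point of that cube at which $p$ and $q_1$ are coprime. Its controller canonical form is controllable and observable, and it is synchronizable exactly when the machine halts. For each fixed $N$, the existence of synchronizing weights is decidable by the Routh–Hurwitz criterion and Tarski's theorem. A computable bound on $N$ would thus decide the halting problem as well. $\square$

***Proof for Example 1:*** Put $e=N_0-1$. Consider the real ternary forms $F$ of degree $e$ with $F(1,0,0)=1$ such that $F(\cdot,z_1,z_2)$ has distinct real roots for all real $(z_1,z_2)\ne0$. They form an open set. It is nonempty, since it contains a product of forms $z_0^2-k^2(z_1^2+z_2^2)$, multiplied by $z_0$ if $e$ is odd. So it contains a form that is irreducible over $\mathbb C$. By Lemma 1 and scaling, there is a pair $X^\circ$ of size $e$ and gain at most one whose determinantal curve is irreducible.

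For $j=1,\dots,e^2$, require that the eigenvalues of $X_1+jX_2$ lie in the spectrum of $X_1^\circ+jX_2^\circ$. Suppose a pair of size $d<e$ met these requirements. Its curve would meet that of $X^\circ$ in at least $e^2>de$ points, contrary to Bézout's theorem.

By compactness, there is a rational $\delta>0$ such that all pairs of size less than $e$ with $\|X_k\|\le5$ have defect at least $3\delta$. Enlarge each allowed eigenvalue to a rational interval of length at most $\delta$. These pairs still have defect at least $2\delta$, while $X^\circ$ passes. Proposition 3 now gives the cube. $\square$

## V. EXTENSION WITH POSITIVE AND MATRIX-VALUED WEIGHTS

Weights such as spring and damper constants are positive. The model of [1] also allows subsystems with $m$ inputs, for which $b$ is replaced by an $n\times m$ matrix and $W_{ij}=W_{ji}\in\mathbb R^{m\times r}$. Undecidability extends to both settings.

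**Corollary 3.** Synchronizability of rational subsystems is undecidable in each of the following cases.

1) $m=1$, $r\ge4$ is fixed, and every entry of every edge weight must be positive.

2) The weights are real $m\times r$ matrices, where $m$ and $r$ are fixed and $\max\{m,r\}\ge3$.

*Proof:* For 1), extend a three-channel subsystem by the outputs $c_k=-(c_1+c_2+c_3)$, $k\ge4$. A positive weight $(w_1,\dots,w_r)$ then acts as the three-channel weight with entries $w_k-\sum_{j\ge4}w_j$. These entries range over all of $\mathbb R^3$, so Corollary 2 applies.

For 2) with $r\ge3$, append zero columns to $b$. The case $m\ge3$ follows by transposing the state matrix. This exchanges inputs and outputs, because the Laplacian formed from each entry of the weights is symmetric. $\square$

## VI. CONCLUSIONS

For undirected networks of identical SIMO subsystems, the least mean instability under a gain bound is computable exactly when there are at most two channels. With two channels, a size polynomial in the inverse accuracy suffices. With three or more, it is even undecidable whether a synchronizing network exists, although structural controllability has a simple test for any number of channels [1].

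Theorem 1 is an approximation result. The small network it produces may have unstable modes even when the large one has none. Whether exact synchronizability is decidable for two channels therefore remains open. Our results also leave the graph free, and they do not settle the corresponding questions for prescribed families such as chains.

## APPENDIX

***Proof of Lemma 4:*** On $\Delta$ we have $|T_1-\sigma^2|\le3\sigma+3\le\sigma^2/3$. On its boundary, $|T_0|\ge(\sigma^2-1)(2\sigma-1)$. So $\zeta=-T_0/T_1$ is holomorphic on $\Delta$ and satisfies $|\zeta|\ge\sigma$ on the boundary. Its only zero in $\Delta$ is the simple zero $\mathrm i\sigma$.

By Rouché's theorem, $\zeta$ has a holomorphic inverse $W(\cdot)$ on $|\zeta|<\sigma$, with values in $\Delta$. By Cauchy's estimate, $|W'|\le1$ on $|\zeta|\le2R$.

For $y\in[-R,R]$, write $T_0+yT_1=W^3+a_2W^2+a_1W+a_0$. Then

$$a_2=a_1=\sigma^2+y,\qquad a_0=\sigma^4+(2\sigma^2+1)y>0 .$$

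The roots are the nonreal number $W(y)$, its conjugate, and a real number $\lambda<0$. The product of the pairwise sums of the roots is $a_0-a_1a_2$. Hence

$$2\operatorname{Re}W(y)\,|\lambda+W(y)|^2=y(1-y).\tag{12}$$

This proves 1).

For 2), all constants below are computable from $R$ and $\theta$. Divide the matrix function by $T_1$ and use $\zeta$ as the variable. It becomes $H-\zeta I+\tilde E(\zeta)$ with $\|\tilde E\|\le\kappa$.

On $|\zeta|=2R$ we have $\|(H-\zeta I)^{-1}\tilde E\|\le\kappa\le1/2$. So

$$\ell(\zeta)=\operatorname{tr}\log\big(I+(H-\zeta I)^{-1}\tilde E(\zeta)\big)$$

is single-valued near this circle, and $|\ell|\le2d\kappa$ on it. By the argument principle, the determinant has exactly $d$ zeros $\zeta_1,\dots,\zeta_d$ in $|\zeta|<2R$. After an integration by parts, it also gives

$$\sum_i\theta(\zeta_i)-\operatorname{tr}\theta(H)=-\frac1{2\pi\mathrm i}\oint_{|\zeta|=2R}\theta'(\zeta)\,\ell(\zeta)\,d\zeta=O(d\kappa).\tag{13}$$

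Put $W_i=W(\zeta_i)$. Since $H$ is symmetric, each $\zeta_i$ is within $\kappa$ of an eigenvalue $y_i$ of $H$. Then $\operatorname{Re}W(y_i)\le\operatorname{Re}W_i+\kappa$.

On $[-R,R]$, the polynomial $\theta$ is Lipschitz and is nonpositive outside $(0,1)$. So $\theta(y)\le c\,(y(1-y))^+$ there. By (12), this is at most $c'(\operatorname{Re}W(y))^+$. Therefore

$$\operatorname{Re}\theta(\zeta_i)\le c''\big((\operatorname{Re}W_i)^++\kappa\big).$$

Summing over $i$ and using (13) proves 2). $\square$
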